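# Normalized estimating equation for robust estimation in singular models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The normalized estimating equation is known to have a root with a small latent bias under heavy contamination, provided that its Jacobian at the target is nonsingular. This paper removes the nonsingularity assumption. The weight is positive and continuous, the densities are positive and satisfy an envelope condition, and the model is either real analytic, or smooth and identifiable of finite order. Then every root in a fixed neighborhood of the target gives a density whose bias is at most linear in the overlap between the outliers and the model. This order is locally minimax if outliers can have arbitrarily small overlap. For small overlap, such a root exists at every locally identifiable interior target. In a non-identifiable analytic model, it exists near every compact interior component of the set of true parameters that has nonzero Euler characteristic. Among smooth weights vanishing in the tail, the density power weight is the only one for which the condition on the Euler characteristic can be dropped. A finite-sample bound is given under an additional Lipschitz condition, and the results are applied to skew-normal distributions, over-fitted normal mixtures and neural network regression.

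**AMS subject classifications:** Primary 62F35; secondary 62F12.

**Keywords and phrases:** Euler characteristic, heavy contamination, latent bias, normalized estimating equation, singular model.

## 1. Introduction

A standard way to protect likelihood inference from outliers is to downweight the score at observations of low likelihood. Let $f_\theta(x)=f(x;\theta)$ be a parametric density, with log-likelihood $l(x;\theta)$ and score $s(x;\theta)$. Given a weight $w_\theta(x)=\xi(l(x;\theta))$, the normalized estimating equation is

$$\frac{\sum_{i=1}^n w_\theta(x_i)s(x_i;\theta)}{\sum_{i=1}^n w_\theta(x_i)}=\frac{\mathrm E_{f_\theta}[w_\theta(x)s(x;\theta)]}{\mathrm E_{f_\theta}[w_\theta(x)]}.\tag{1.1}$$

For the density power weight $w_\theta\propto f_\theta^\gamma$, $\gamma>0$, the equation is due to Windham (1995), and Jones et al. (2001) derived it from a divergence. Fujisawa and Eguchi (2008) used the divergence to study the latent bias, that is, the error of the limit of the estimator. They found that it is small whenever the outliers lie in the tail of the target, even if they are numerous.

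Fujisawa (2013, Theorem 3.1) extended this property to general weights, for which a divergence need not exist. His theorem assumes that the Jacobian of the uncontaminated equation is negative definite at the target, and it produces one root near the target. The proof inverts the uncontaminated equation and applies Brouwer's theorem.

In related work, Kanamori and Fujisawa (2013, Theorem 2) bounded the bias of minimum score estimators by the square root of an overlap, assuming a uniformly positive definite Hessian. Kobayashi and Watanabe (2020) studied weights for which no bias correction is needed. Kuchibhotla, Mukherjee and Basu (2019) showed that a normalized equation can have several roots and that the global minimizer of the divergence can be the wrong one. It is therefore desirable to control all roots in a region.

For a positive weight, Fujisawa's assumption fails exactly when the components of the score are linearly dependent. This happens for the skew-normal family at a normal distribution, for mixtures with too many components, and for neural networks with redundant units. Likelihood theory for such singular models was developed by Rotnitzky et al. (2000) and Watanabe (2009), among others. For mixtures, see Chen (1995), Ho and Nguyen (2016) and Dwivedi et al. (2020), and for robust minimum distance estimation see Ho, Nguyen and Ritov (2020). To our knowledge, the latent bias of (1.1) with a general weight has not been bounded in a singular model. The difficulty is that the equation cannot be inverted and there is no objective function to minimize.

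Under the regularity conditions of Section 2, we prove the following. Here $\nu$ measures the overlap between the outliers and the model.

1. If the model is analytic, or smooth and identifiable of finite order, every root in a fixed neighborhood of the target has a density bias of order at most $\nu$. At an interior target that is identifiable of order $k$, a root exists for small $\nu$ and has parameter bias $O(\nu^{1/k})$. Fujisawa's setting is the case $k=1$.
2. If outliers can have arbitrarily small overlap, no estimator has a local maximal bias of smaller order.
3. Without identifiability, the equation may have no root. In an analytic model and for small $\nu$, a root does exist near any compact interior component of the set of true parameters whose Euler characteristic is nonzero. For the density power weight, the Euler characteristic is irrelevant. For every other smooth weight vanishing in the tail, we construct a model with a circle of true parameters and no root.

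The main tool is the curve selection lemma, used in the manner of Milnor (1968) and Bochnak and Łojasiewicz (1971). The treatment of a model as an analytic map into a function space follows Watanabe (2009).

Section 2 states the conditions. Section 3 bounds the latent bias, and Section 4 treats the existence of roots without identifiability. Sections 5 and 6 cover finite samples and regression. Examples and concluding remarks are in Sections 7 and 8, and the proofs are in the appendices.

## 2. Estimating equation

The sample space is a metric space, and $dx$ is a $\sigma$-finite Borel measure that is positive on nonempty open sets. Throughout the paper, the densities $f_\theta$, $\theta\in\Theta\subset\mathbb R^p$, are positive and continuous, and $\xi:\mathbb R\to(0,\infty)$ is continuous. Equation (1.1) reads $\sum_i\psi(x_i;\theta)=0$, where

$$\psi(x;\theta)=w_\theta(x)s(x;\theta)\int w_\theta f_\theta-w_\theta(x)\int w_\theta\, s(\cdot\,;\theta) f_\theta .$$

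Its limit under a distribution $g$ is $\lambda_g(\theta)=\mathrm E_g[\psi(x;\theta)]=0$.

Let $f_*=f_{\theta^*}$ be the target, and put $\Theta_r=\{\theta\in\Theta:|\theta-\theta^*|\le r\}$. Since $\theta^*$ need not be identifiable, we first measure the bias on the density. Fix a positive, continuous and integrable function $M$. Let $\mathcal B$ be the Banach space of continuous functions $a$ with $\|a\|=\sup_x|a(x)|/M(x)<\infty$, and put

$$F(\theta)=f_\theta-f_*,\qquad d(\theta)=\|F(\theta)\|.$$

In particular, $\int|f_\theta-f_*|\le d(\theta)\int M$. We assume the following for some $\rho>0$.

**(C1)** The set $\Theta_\rho$ is closed, convex and semialgebraic, with nonempty interior. The map $\theta\mapsto f_\theta$ extends to a $C^1$ map from a neighborhood of $\Theta_\rho$ into $\mathcal B$.

**(C2)** There is a measurable function $R$ with $\int RM<\infty$ such that $w_\theta(x)M(x)/f_\theta(x)\le R(x)$ for all $x$ and all $\theta\in\Theta_\rho$.

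**(C3)** At least one of the following holds.

- **(C3a)** For some integer $k\ge1$ and some $c>0$, the extension is $C^k$ and $d(\theta)\ge c|\theta-\theta^*|^k$ on $\Theta_\rho$.
- **(C3b)** The extension is real analytic.

The requirement on $\Theta_\rho$ holds for small $\rho$ at every interior point of $\Theta$, and also at the boundary of a simplex or a box. Condition (C3b) involves neither the Fisher information nor identifiability.

For $a,b\in\mathcal B$, define

$$\langle a,b\rangle_\theta=\int w_\theta f_\theta\int\frac{w_\theta ab}{f_\theta}-\int w_\theta a\int w_\theta b,\tag{2.1}$$

and write $\langle\cdot,\cdot\rangle_*$ when $\theta=\theta^*$. We use three properties of this form.

First, (C2) gives $w_\theta\le\|f_\theta\|R$. Hence $|\langle a,b\rangle_\theta|\le K\|a\|\|b\|$ on $\Theta_\rho$ for a constant $K$. By dominated convergence, the form is continuous in $\theta$ in operator norm.

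Second, $\langle a,a\rangle_*$ is a positive multiple of the variance of $a/f_*$ under the density proportional to $w_{\theta^*}f_*$. It therefore vanishes only for multiples of $f_*$, so

$$\langle a,a\rangle_*>0\quad\text{for all nonzero }a\in\mathcal B_0=\Big\{a\in\mathcal B:\int a=0\Big\}.\tag{2.2}$$

Third, $\langle a,f_\theta\rangle_\theta=0$ for all $a$. Thus, for any density $h\in\mathcal B$ and any $v\in\mathbb R^p$,

$$v\cdot\lambda_h(\theta)=\langle DF(\theta)v,\;h-f_\theta\rangle_\theta,\tag{2.3}$$

where $DF$ is the derivative of $F$.

By (2.3), the Jacobian of $\lambda_{f_*}$ at $\theta^*$ is the matrix $-(\langle\partial_iF,\partial_jF\rangle_*)$. If it is negative definite, then $DF(\theta^*)$ is injective, and (C3a) holds with $k=1$ for small $\rho$.

We call $\theta\in\Theta_r$ a *constrained root in $\Theta_r$* if

$$\lambda_g(\theta)\cdot(\tilde\theta-\theta)\le0\quad\text{for all }\tilde\theta\in\Theta_r .$$

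For a likelihood equation, this is the first-order condition for a maximum over $\Theta_r$. Every root in $\Theta_r$ is a constrained root, and every constrained root in the interior of $\Theta_r$ is a root.

## 3. Latent bias

Let the observations follow $g=(1-\varepsilon)f_*+\varepsilon\delta$, where $0\le\varepsilon<1$ and $\delta$ is any distribution with $\mathrm E_\delta[R]<\infty$. Define the odds of contamination and the overlap by

$$\eta=\frac{\varepsilon}{1-\varepsilon},\qquad \nu=\eta\,\mathrm E_\delta[R(x)].$$

In the models of Section 7.1, $R$ is a multiple of a positive power of $f_*$. The overlap is then small for outliers far in the tail, whatever the fixed value of $\varepsilon$.

The idea of the proof is as follows. Suppose that at $\theta$ there is a direction $v$ in which the density moves straight away from the target, so that $DF(\theta)v\approx F(\theta)$. By (2.3), the target contributes about $-(1-\varepsilon)\langle F,F\rangle_*$ to $v\cdot\lambda_g(\theta)$, which is quadratic in $d(\theta)$. The outliers contribute at most a multiple of $(1-\varepsilon)\nu d(\theta)$. The two terms can cancel only if $d(\theta)=O(\nu)$.

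In a regular model, $v=\theta-\theta^*$ is such a direction. In a singular model this choice generally fails, but Appendix A shows that a suitable direction exists at every point near $\theta^*$. This gives the main theorem.

**Theorem 3.1.** *Assume (C1)–(C3). There are constants $r_0\in(0,\rho]$ and $C$, independent of $\varepsilon$ and $\delta$, such that the following hold for every $r\in(0,r_0]$.*

*(i) A constrained root in $\Theta_r$ exists.*

*(ii) Every constrained root $\theta$ in $\Theta_r$, and hence every root in $\Theta_r$, satisfies*

$$d(\theta)\le C\nu,\qquad d(\theta)^2\le C\eta\,|\lambda_\delta(\theta)|\,|\theta-\theta^*|.$$

*(iii) Under (C3a), every such $\theta$ satisfies*

$$|\theta-\theta^*|\le C\min\{\nu^{1/k},\ \nu_0^{1/(2k-1)}\},\qquad \nu_0=\eta\sup_{\Theta_r}|\lambda_\delta|.\tag{3.1}$$

*If, in addition, $\Theta_r$ is the whole ball of radius $r$ and the bound in (3.1) is less than $r$, then $\lambda_g$ has a root in $\Theta_r$.*

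Fujisawa's condition on the contamination is a bound on $\eta|\lambda_\delta|$. With $k=1$, part (iii) is thus a quantitative form of his theorem, valid for all nearby roots.

Part (iii) also covers every locally identifiable point of an analytic model. Indeed, if the analytic function $\langle F,F\rangle_*$ vanishes on $\Theta_\rho$ only at $\theta^*$, then Łojasiewicz's inequality bounds it below by $c|\theta-\theta^*|^{2k}$ for some $c>0$ and $k$ (Bierstone and Milman, 1988, Section 6). Hence (C3a) holds.

The theorem has a consequence for the whole parameter space. Call $\{\theta\in\Theta:f_\theta=f_*\}$ the *true set*.

**Corollary 3.2.** *Let $\Theta$ be compact, and let $\theta\mapsto f_\theta$ be continuous from $\Theta$ into $\mathcal B$. Assume (C1)–(C3) at each point of the true set, with common $M$ and $R$. There are positive constants $C$ and $d_0$, independent of $\varepsilon$ and $\delta$, such that every root in $\Theta$ satisfies $d(\theta)\le C\nu$ or $d(\theta)\ge d_0$.*

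To see this, cover the true set by finitely many open balls given by Theorem 3.1. On the rest of $\Theta$, which is compact, $d$ is continuous and positive.

We next show that the order of the bias cannot be improved. As usual for a local minimax statement, the target is allowed to vary near $f_*$. Fix $\varepsilon\in(0,1)$, and let $\mathcal G_t$ be the set of pairs $(\theta_1,g)$ such that

$$\theta_1\in\Theta_{r_0},\qquad d(\theta_1)\le t,\qquad g=(1-\varepsilon)f_{\theta_1}+\varepsilon\delta,\qquad \eta\,\mathrm E_\delta[R]\le t .$$

Let $\omega(t)=\max\{|\theta-\theta^*|:\theta\in\Theta_{r_0},\ d(\theta)\le t\}$. The next theorem is proved in Appendix B.

**Theorem 3.3.** *Assume (C1)–(C3). There are positive constants $c$ and $C$, independent of $\varepsilon$ and $t$, with the following properties.*

*(i) For $(\theta_1,g)\in\mathcal G_t$, every constrained root $\theta$ in $\Theta_{r_0}$ satisfies $\|f_\theta-f_{\theta_1}\|\le Ct$ and $|\theta-\theta_1|\le2\omega(Ct)$.*

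*(ii) Suppose that $\inf_xR(x)=0$ and $0<t\le\min\{\eta,\max_{\Theta_{r_0}}d\}$. Then every map $S$ from distributions to $\Theta$ satisfies*

$$\sup_{\mathcal G_t}\|f_{S(g)}-f_{\theta_1}\|\ge\frac{ct}2,\qquad \sup_{\mathcal G_t}|S(g)-\theta_1|\ge\frac{\omega(ct)}2 .$$

## 4. Existence of a root without identifiability

When $\theta^*$ is not isolated in the true set, all the constrained roots may lie on the boundary of $\Theta_r$. Section 7.2 gives a model with an unbounded true set and no root at all. For a compact component of the true set, existence is related to its Euler characteristic $\chi$. The proof is in Appendix C.

**Theorem 4.1.** *Let $Z$ be a compact connected component of the true set, contained in the interior of $\Theta$. Assume (C1), (C2) and (C3b) at each point of $Z$, with common $M$ and $R$. Suppose that $\chi(Z)\ne0$ or that the weight is a density power weight. Then, for every neighborhood $V$ of $Z$, there are positive constants $\nu_1$ and $C$ such that, whenever $\nu\le\nu_1$, the function $\lambda_g$ has a root $\theta\in V$ with $d(\theta)\le C\nu$.*

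For the density power weight, existence comes from the familiar device of minimizing the divergence. The condition $\chi(Z)\neq0$ cannot be removed for any other smooth weight that vanishes in the tail, as shown in Appendix D.

**Theorem 4.2.** *Let $\xi$ be positive and $C^\infty$, with $\xi(a)\to0$ as $a\to-\infty$, and suppose that it is not of the form $ce^{\gamma a}$. Then there is an analytic model on an eight-point sample space with the following properties.*

*(i) The set $\Theta$ is an open annulus in $\mathbb R^2$, and the true set is a circle. Conditions (C1), (C2) and (C3b) hold at each point of the circle, with constant $M$ and $R$.*

*(ii) For some fixed $\delta$ and all sufficiently small $\varepsilon>0$, the function $\lambda_g$ has no root in $\Theta$.*

The two theorems characterize the density power weight among such weights by the solvability of its estimating equation. A different characterization, by scale invariance, appears in Eguchi (2025). The distinction found here is invisible in a regular model, where $Z$ is a point and $\chi(Z)=1$.

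## 5. Finite-sample property

Let $x_1,\dots,x_m$ be independent observations from $f_*$. Let $x_{m+1},\dots,x_n$ be arbitrary points, which may depend on the first $m$. Put

$$\hat\nu=\frac1m\sum_{i>m}R(x_i).$$

Constrained roots of (1.1) are defined by taking $g$ to be the empirical distribution. The following result is proved in Appendix E.

**Theorem 5.1.** *Assume (C1), (C2) and (C3b). Suppose that $R$ is bounded and that $w_\theta(x)M(x)/f_\theta(x)$ is Lipschitz in $\theta\in\Theta_\rho$, uniformly in $x$. There are positive constants $r_0$ and $C$ such that, for all $m\ge1$ and $t>0$, the following holds with probability at least $1-e^{-t}$. For every number and choice of outliers and every $r\in(0,r_0]$, a constrained root $\hat\theta$ in $\Theta_r$ exists, and every such root satisfies*

$$d(\hat\theta)\le C\left(\hat\nu+\sqrt{\frac{1+t}{m}}\right).$$

The stochastic term is governed by the number of uncontaminated observations and has no logarithmic factor. If $\theta^*$ is also interior and locally identifiable, then $\hat\theta$ solves (1.1) exactly once the right-hand side is small enough, by the argument for Theorem 3.1(iii).

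## 6. Regression case

Let $f(y|x;\theta)$ be a conditional density, and let the covariate have distribution $Q$. Suppose that the response follows $(1-\varepsilon)f(y|x;\theta^*)+\varepsilon\delta(y|x)$. With $w=\xi(\log f(y|x;\theta))$ and the conditional score $s$, the limit of the regression equation of Fujisawa (2013, Section 5) is

$$\frac{\mathrm E_g[ws]}{\mathrm E_g[w]}=\frac{\iint ws\,f(y|x;\theta)\,dy\,Q(dx)}{\iint w\,f(y|x;\theta)\,dy\,Q(dx)} .$$

Regard $f(y|x;\theta)$ as a density of $(x,y)$ with respect to $Q(dx)\,dy$, with $x$ restricted to the support of $Q$. The equation is then $\lambda_g(\theta)=0$. Hence Theorems 3.1 and 4.1 and Corollary 3.2 apply whenever their conditions hold for this density.

## 7. Examples

### 7.1. Models with normal tails

Let $x\in\mathbb R^q$, let $\Theta_\rho$ be as in (C1), and suppose that $f_*(x)\le Ce^{-c|x|^2}$. Suppose also that, for every $\beta>0$, there are a constant $C_\beta$ and a complex neighborhood $U$ of $\theta^*$ on which $f(x;\theta)$ is holomorphic in $\theta$, jointly continuous, and satisfies

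$$|f_\theta|\le C_\beta e^{\beta|x|^2}f_*\quad(\theta\in U),\qquad f_\theta\ge C_\beta^{-1}e^{-\beta|x|^2}f_*\quad(\theta\in U\cap\Theta).\tag{7.1}$$

Let $\xi$ be locally Lipschitz, and suppose that for some $\gamma>0$

$$\xi(a)+|\xi'(a)|=O(e^{\gamma a})\qquad(a\to-\infty).\tag{7.2}$$

This covers the density power weight. With $\gamma=1$, it also covers the logistic weight $f_\theta/(f_\theta+c)$ and the threshold weight $\min\{f_\theta,c\}$.

Fix any $\gamma_0\in(0,\gamma)$. Appendix F shows that all the assumptions of Theorem 5.1 then hold, with $M=e^{\beta|x|^2}f_*$ for a small $\beta$ and with $R=Cf_*^{\gamma_0}$. Thus $\inf R=0$, and $\nu$ is a multiple of $\eta\,\mathrm E_\delta[f_*^{\gamma_0}]$. This expectation is the one used by Fujisawa and Eguchi (2008) to describe outliers. The same appendix verifies (7.1) for the following models.

*Skew-normal distribution.* Let $f_\theta(x)=(2/\sigma)\phi(z)\Phi(\alpha z)$ with $z=(x-\mu)/\sigma$, and let $\alpha^*=0$. The Fisher information is singular. Condition (C3a) holds with $k=3$, and $\omega(t)\asymp t^{1/3}$ as $t\to0$. For small $\nu$ a root exists, and every root near the target has latent bias $O(\nu^{1/3})$. By Theorem 3.3, no estimator improves this exponent.

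*Normal mixtures.* The means and covariance matrices may all be unknown, and components may coincide at $\theta^*$, provided that the mixing proportions at $\theta^*$ are positive. For location mixtures with a known common covariance, zero proportions are also allowed.

For univariate location mixtures, the bound can be transferred to the mixing distribution. If the means and the number of components are bounded, the $L_1$ distance from a fixed mixture dominates a multiple of the squared Wasserstein distance $W_2^2$ between the mixing distributions (Chen, 1995; Ho and Nguyen, 2016). Every root near $\theta^*$ therefore has $W_2$-bias $O(\nu^{1/2})$.

*Neural network regression.* Let $y$ given $x$ be normal with unknown variance and with mean given by a network with tanh units, where $x$ ranges over a compact set. The bounds (7.1) hold with $y^2$ in place of $|x|^2$. By Section 6, Theorem 3.1 applies at every value of the network parameters, including those with redundant units.

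### 7.2. Two counterexamples

In both examples, the weight is any one satisfying (7.2).

*Smoothness and identifiability do not replace (C3).* Take $f_\theta=N(\mu(\theta),1)$ and $\theta^*=0$, with

$$\mu(\theta)=\int_0^\theta e^{-1/t^2}\sin^2(1/t)\,dt .$$

This model is $C^\infty$ and identifiable, and it satisfies (C1) and (C2). The score vanishes identically at $\theta=1/(j\pi)$ for $j\ge1$. These points are roots with $d(\theta)>0$ even when $\nu=0$, so Theorem 3.1(ii) fails.

*An analytic model may have no root.* Take $f_\theta=N_2(\mu,I)$ with $\mu=(\theta_1,\theta_1e^{\theta_2})$ and $\theta^*=0$. Let $\varepsilon>0$, and let $\delta$ be the point mass at $(x_0,0)$ with $x_0\ne0$. Put $J=\mathrm E_g[w_\theta(x)(x-\mu)]$. Since $w_\theta$ depends only on $|x-\mu|$, the equation is

$$J_1+e^{\theta_2}J_2=0,\qquad\theta_1J_2=0 .$$

If $\theta_1=0$, then $J_2=0$ and $J_1\neq0$, so the first equation fails. If $\theta_1\ne0$, then $\mu_2\ne0$, and both components of $g$ contribute to $J_2$ with the sign of $-\mu_2$. For the target, this follows by reflecting $x_2$ about $\mu_2$. So the second equation fails. There is no root in $\mathbb R^2$, however distant the outlier is.

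## 8. Discussion

The small latent bias of the normalized estimating equation does not depend on regularity of the model. Under (C1)–(C3), the density bias is at most linear in the overlap, and a singularity affects the order of the parameter bias only through the modulus $\omega$.

Fujisawa (2013, Section 7) asked which weight has the smallest maximal bias. Theorem 3.3 gives a partial answer. In the models of Section 7.1, with overlap measured by $f_*^{\gamma_0}$, every weight satisfying (7.2) with $\gamma>\gamma_0$ attains the optimal local order. The best constant is not determined here. Theorems 4.1 and 4.2 show that the weights differ in another respect, and they give a reason to prefer the density power weight in non-identifiable models.

The results are local, and their constants depend on the target. Corollary 3.2 separates the good roots from the others by a fixed distance when the overlap is small, but it does not say how to find a good root. That remains a problem of root selection, as discussed by Kuchibhotla, Mukherjee and Basu (2019).

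## Appendix A: Proof of Theorem 3.1

Take $\theta^*=0$. We use two classical results (Łojasiewicz, 1965; Bierstone and Milman, 1988).

- *Tarski–Seidenberg theorem.* A set defined from finitely many polynomial inequalities by logical connectives and quantifiers over the reals is semialgebraic.
- *Curve selection lemma.* If $0$ lies in the closure of a semianalytic set $S$, there is an analytic curve that equals $0$ at $t=0$ and lies in $S$ for all small $t>0$.

Let $\mathcal T(\theta)$ be the closure of $\{c(\tilde\theta-\theta):c\ge0,\ \tilde\theta\in\Theta_\rho\}$. We call $v$ *admissible at $\theta$* if

$$|v|\le2|\theta|,\qquad v\cdot\theta>0,\qquad -v\in\mathcal T(\theta).$$

**Lemma A.1.** *Assume (C1)–(C3). There are $r_0,\kappa>0$ such that every $\theta\in\Theta_{r_0}$ with $d(\theta)>0$ has an admissible $v$ satisfying*

$$\|DF(\theta)v\|\le2d(\theta),\qquad \langle DF(\theta)v,F(\theta)\rangle_\vartheta\ge\kappa\, d(\theta)^2\quad\text{for }\vartheta\in\{\theta,\theta^*\}.\tag{A.1}$$

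*Proof.* Under (C3b), let $P=F$. Otherwise, let $P$ be the Taylor polynomial of $F$ of degree $k$ at $0$. The function $\int F(\theta)$ vanishes on the interior of $\Theta_\rho$, whose closure contains $0$. So the Taylor coefficients $a_\alpha$ of $P$ belong to $\mathcal B_0$.

*Step 1: reduction to a Hilbert space.* Write $P(\theta)=\sum_{\alpha\ne0}a_\alpha\theta^\alpha$, and choose $\rho_1>0$ with $\sum\rho_1^{|\alpha|}\|a_\alpha\|<\infty$. Define a bounded operator $T:\ell^2\to\mathcal B_0$ by

$$Tz=\sum_{\alpha\ne0}z_\alpha\rho_1^{|\alpha|}a_\alpha .$$

Let $G(\theta)$ be the orthogonal projection of $((\theta/\rho_1)^\alpha)_{\alpha\ne0}$ onto $(\ker T)^\perp$. Then $G$ is analytic near $0$, $G(0)=0$ and $P=TG$.

Consider an analytic curve $\theta(t)$ with $\theta(0)=0$ and $G(\theta(t))\ne0$ for small $t>0$. It has expansions

$$\theta(t)=t^iy+O(t^{i+1}),\qquad G(\theta(t))=t^jz+O(t^{j+1}),\tag{A.2}$$

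with $y\ne0$ and $0\ne z\in(\ker T)^\perp$. Thus $Tz\ne0$. Also $1\le i\le j$, because $|G(\theta)|=O(|\theta|)$.

*Step 2: comparison of norms.* The set

$$\{(\theta,\sigma):\langle P(\theta),P(\theta)\rangle_*<\sigma|G(\theta)|^2\}$$

is semianalytic, and $G\neq0$ on it. Suppose that $(0,0)$ lies in its closure, and select a curve $(\theta(t),\sigma(t))$. Dividing by $t^{2j}$ and letting $t\to0$ gives $\langle Tz,Tz\rangle_*\le0$, contrary to (2.2). Hence, for some $\sigma_0>0$ and all $\theta$ near $0$,

$$\sigma_0|G|^2\le\langle P,P\rangle_*\le K\|P\|^2\le K\|T\|^2|G|^2 .\tag{A.3}$$

*Step 3: choice of direction.* Fix $\tau_1\in(0,1]$. Let $S$ be the set of $\theta\in\Theta_\rho$ near $0$ such that $G(\theta)\ne0$ and no admissible $v$ satisfies

$$|DG(\theta)v-G(\theta)|^2\le\tau_1^2|G(\theta)|^2 .\tag{A.4}$$

Let $\Gamma(\theta)$ be the Gram matrix of $G,\partial_1G,\dots,\partial_pG$. Inequality (A.4) is polynomial in $v$ and $\Gamma(\theta)$, and admissibility is a semialgebraic condition on $(\theta,v)$. By the Tarski–Seidenberg theorem, $S$ is the inverse image of a semialgebraic set under the analytic map $\theta\mapsto(\theta,\Gamma(\theta))$. So $S$ is semianalytic.

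Suppose that $0$ lies in the closure of $S$. Select a curve $\theta(t)$ in $S$, and put $v=t\dot\theta(t)/j$, with $j$ as in (A.2). Then

$$v=(i/j)t^iy+O(t^{i+1}),\qquad DG(\theta(t))v=t^jz+O(t^{j+1}).$$

Moreover, $-v$ is the limit of $(t/j)\{\theta(t-h)-\theta(t)\}/h$ as $h\downarrow0$, so it lies in $\mathcal T(\theta(t))$. For small $t>0$, the vector $v$ is therefore admissible and satisfies (A.4). This is a contradiction, so $S$ avoids a neighborhood of $0$.

Together with (A.3), this gives a constant $\kappa_0>0$ with the following property. For each $\tau>0$, every $\theta\in\Theta_\rho$ sufficiently near $0$ with $P(\theta)\ne0$ has an admissible $v$ such that

$$\langle P,P\rangle_*\ge\kappa_0\|P\|^2,\qquad\|DP\,v-P\|\le\tau\|P\|.\tag{A.5}$$

*Step 4: return to $F$.* Under (C3a), Taylor's theorem gives

$$\|F-P\|+|\theta|\,\|DF-DP\|=o(|\theta|^k)=o(d(\theta))$$

on $\Theta_\rho$. Since $|v|\le2|\theta|$ and $\tau$ is arbitrary, property (A.5) holds for $F$, with $\kappa_0/2$ in place of $\kappa_0$. Under (C3b) this is immediate.

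Take $\tau=\min\{1,\kappa_0/(8K)\}$. Then $\|DF\,v\|\le2d(\theta)$. By continuity of the form,

$$\langle DF\,v,F\rangle_\vartheta\ge\{\kappa_0/2-K\tau-o(1)\}\,d(\theta)^2\qquad(\theta\to0).$$

This proves the lemma with $\kappa=\kappa_0/4$. $\square$

We now prove the theorem. By (C2), for all $v\in\mathbb R^p$ and $\theta\in\Theta_\rho$,

$$|v\cdot\psi(x;\theta)|\le C\|DF(\theta)v\|R(x).\tag{A.6}$$

In particular, $\lambda_g$ is continuous by dominated convergence. Let $\Pi_r$ be the Euclidean projection onto $\Theta_r$. By Brouwer's theorem, the map $\theta\mapsto\Pi_r(\theta+\lambda_g(\theta))$ has a fixed point in $\Theta_r$, and a fixed point is a constrained root. This is the standard existence argument for variational inequalities (Hartman and Stampacchia, 1966), and it proves (i).

Let $\theta$ be a constrained root in $\Theta_r$. We may assume $d(\theta)>0$. Take $v$ from Lemma A.1. The vector $-v$ is a limit of vectors $u=c(\tilde\theta-\theta)$ with $c\ge0$ and $\tilde\theta\in\Theta_\rho$. If $u$ is close to $-v$, then $u\cdot\theta<0$, so $\theta+hu\in\Theta_r$ for small $h>0$. Hence $u\cdot\lambda_g(\theta)\le0$, and in the limit

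$$v\cdot\lambda_g(\theta)\ge0 .\tag{A.7}$$

On the other hand, at every point covered by the lemma, (2.3), (A.1) and (A.6) give

$$\frac{v\cdot\lambda_g(\theta)}{1-\varepsilon}\le-\kappa d(\theta)^2+\eta\,v\cdot\lambda_\delta(\theta)\le-\kappa d(\theta)^2+C\nu\, d(\theta).\tag{A.8}$$

Both bounds in (ii) follow from (A.7), (A.8) and $|v|\le2|\theta|$. Substituting $d(\theta)\ge c|\theta|^k$ gives (3.1). Under the additional assumptions in (iii), the constrained root lies in the interior of $\Theta_r$, so it is a root. $\square$

## Appendix B: Proof of Theorem 3.3

By (2.3) and (A.1), replacing the target $f_*$ by $f_{\theta_1}$ adds at most $2Kd(\theta)d(\theta_1)$ to the right-hand side of (A.8). Hence every constrained root satisfies $d(\theta)\le Ct$. Part (i) follows from the triangle inequality.

For (ii), we use the two-point construction that goes back to Huber (1964). Let

$$c=\min\Big\{1,\ \Big(\int M\Big)^{-1},\ \Big(2\int RM\Big)^{-1}\Big\}.$$

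Take $\theta_1\in\Theta_{r_0}$ with $d(\theta_1)\le ct$. The positive and negative parts $F_+$ and $F_-$ of $F(\theta_1)$ have a common integral $m_0\le t\le\eta$. Choose $x_0$ with $\eta R(x_0)\le t/2$, and put

$$\delta_\pm=F_\pm/\eta+(1-m_0/\eta)\Delta_{x_0},$$

where $\Delta_{x_0}$ is the point mass at $x_0$. These are probability distributions with $\eta\,\mathrm E_{\delta_\pm}[R]\le t$, and

$$(1-\varepsilon)f_*+\varepsilon\delta_+=(1-\varepsilon)f_{\theta_1}+\varepsilon\delta_- .$$

Call this distribution $g$. Both $(\theta^*,g)$ and $(\theta_1,g)$ belong to $\mathcal G_t$. The two suprema in (ii) are therefore at least $d(\theta_1)/2$ and $|\theta_1-\theta^*|/2$, respectively. For the first, choose $\theta_1$ with $d(\theta_1)=ct$, which exists because $\Theta_{r_0}$ is connected. For the second, choose $\theta_1$ attaining $\omega(ct)$. $\square$

## Appendix C: Proof of Theorem 4.1

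The form $\langle\cdot,\cdot\rangle_*$ depends on $\theta^*$ only through $f_*$, so it is the same at all points of $Z$. Cover $Z$ by finitely many open balls in $\Theta$ on which Lemma A.1 applies, and take common constants $\kappa$ and $C$.

On the union of these balls, $H(\theta)=\langle F(\theta),F(\theta)\rangle_*$ is analytic. By (2.2), it vanishes exactly on the true set. Analytic sets are locally connected, so $Z$ is open in the true set. We may therefore shrink $V$ to a bounded open neighborhood whose closure lies in the union and meets the true set only in $Z$.

At each $\theta\in V\setminus Z$, the lemma supplies a vector $v$ that satisfies (A.8) and

$$v\cdot\nabla H(\theta)\ge2\kappa d(\theta)^2>0 .$$

Thus $H$ has no critical point in $V\setminus Z$. Also, by (A.8), every root in $V$ satisfies $d(\theta)\le C\nu$.

Choose $0<h_0<\min_{\partial V}H$, and put $N=\{\theta\in V:H(\theta)\le h_0\}$. This is a compact manifold with boundary, and $\nabla H$ points outward on $\partial N$. Since $d\ge(h_0/K)^{1/2}$ on $\partial N$, inequality (A.8) gives a constant $\nu_1>0$ such that, for $\nu\le\nu_1$,

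$$v\cdot\lambda_g(\theta)<0<v\cdot\nabla H(\theta)\qquad(\theta\in\partial N).\tag{C.1}$$

*The case $\chi(Z)\ne0$.* By (C.1), the field $(1-t)\nabla H-t\lambda_g$ does not vanish on $\partial N$ for $t\in[0,1]$. No continuity of $v$ in $\theta$ is needed for this. Hence $-\lambda_g$ and $\nabla H$ have the same Brouwer degree on $N$. By the Poincaré–Hopf theorem, the degree of an outward pointing field is $\chi(N)$ (Milnor, 1965, Section 6).

The function $H$ is analytic and has no critical point in $N\setminus Z$. By the theorem of Łojasiewicz (1963), the flow of $-\nabla H$ gives a deformation retraction of $N$ onto $Z$; see also Kurdyka (1998). The degree is therefore $\chi(Z)\ne0$, so $\lambda_g$ has a root in $N$.

*The density power weight.* The negative $\gamma$-cross entropy,

$$L(\theta)=\frac1\gamma\log\mathrm E_g[f_\theta^\gamma]-\frac1{1+\gamma}\log\int f_\theta^{1+\gamma},$$

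can be differentiated under the integral sign by (C2). Its gradient is a positive multiple of $\lambda_g$. By (C.1), moving from a point of $\partial N$ in the direction $-v$ enters $N$ and increases $L$. The maximum of $L$ over $N$ is thus attained at an interior point, which is a root. $\square$

## Appendix D: Proof of Theorem 4.2

We construct a model in which the radial component of the equation vanishes on a closed curve, while the component along that curve never vanishes.

*Step 1: the target.* Put $W(p)=\xi(\log p)$ and $e(p)=pW'(p)/W(p)$ for $p>0$. By assumption, $e$ is not constant. Choose $p_1,p_2$ with $e(p_1)\ne e(p_2)$ and $e(p_1)\ne0$. After a small change of $p_1$, we also have $W(p_1)\ne W(p_2)$. Write $e_i=e(p_i)$.

The sample space consists of two blocks, each a copy of $\{-1,1\}^2$. Give every point the mass $1/\{4(p_1+p_2)\}$, and let $f_*=p_i$ on block $i$. Define five functions with integral zero.

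- The function $a_0$ equals $1$ on block 1 and $-1$ on block 2.
- The functions $a_1,a_3,a_4$ equal $x_1,x_2,x_1x_2$, respectively, on block 1 and vanish on block 2.
- The function $a_2$ equals $x_1$ on block 2 and vanishes on block 1.

For every function $k$ that is constant on each block, $\int ka_j=0$ for $j\ge1$ and $\int ka_ia_j=0$ for $i\ne j$. We may therefore rescale the $a_j$ to be orthonormal for $\langle\cdot,\cdot\rangle_*$. Put

$$A=\int W(f_*)f_*>0,\qquad B=\int W(f_*)a_0\ne0 .$$

*Step 2: the model.* Let

$$z(\varphi)=\sin\varphi\;a_0+\frac{1+\cos\varphi}{\sqrt2}\,a_1+\frac{1-\cos\varphi}{\sqrt2}\,a_2+a_3,\qquad u=3a_3+a_4 .$$

Then $\langle z,z\rangle_*=\langle z,u\rangle_*=3$, $\langle z,a_4\rangle_*=0$ and $\langle u,a_4\rangle_*=1$. For $\theta=(1+r)(\cos\varphi,\sin\varphi)$ with $|r|<r_1$, define

$$f_\theta=f_*+y,\qquad y=rz(\varphi)+r^2b(\varphi)a_4,$$

where $b$ is a trigonometric polynomial chosen in Step 4. For small $r_1$, this is an analytic family of positive densities whose true set is $\{r=0\}$. Hence (i) holds.

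Let $\delta=f_*+c_0u$, with $c_0>0$ so small that $\delta$ is positive. Then $g=f_*+tu$ with $t=c_0\varepsilon$. Write $\langle\cdot,\cdot\rangle_f$ for the form (2.1) at a density $f$. By (2.3), the component of $\lambda_g$ along a direction $\partial$ is $\langle\partial y,tu-y\rangle_{f_*+y}$.

*Step 3: reduction to a curve.* The radial component equals $3(t-r)+O(r^2+t^2)$, and its derivative in $r$ is $-3+O(|r|+|t|)$, uniformly in $\varphi$. Reduce $r_1$ if necessary. By the implicit function theorem, for small $t$ the radial component has a unique zero in $|r|<r_1$ for each $\varphi$, namely

$$r=t+t^2\varrho(\varphi,t),$$

where $\varrho$ is smooth and periodic in $\varphi$. Every root lies on this curve. With a dot denoting differentiation in $\varphi$ along the curve, a root must also satisfy

$$E(\varphi,t):=\langle\dot y,tu-y\rangle_{f_*+y}=0 .$$

On the curve,

$$t\langle u,y\rangle_*-\tfrac12\langle y,y\rangle_*=\tfrac32t^2-\tfrac32(r-t)^2+tr^2b-\tfrac12r^4b^2 .$$

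Differentiation gives $\langle\dot y,tu-y\rangle_*=t^3\dot b+O(t^4)$. Since $y=tz+O(t^2)$ and $\dot y=t\dot z+O(t^2)$, we obtain, uniformly in $\varphi$,

$$E(\varphi,t)=t^3\{\dot b(\varphi)+h(\varphi)\}+O(t^4),\qquad h=\frac{\partial}{\partial\tau}\Big|_{\tau=0}\langle\dot z,u-z\rangle_{f_*+\tau z}.\tag{D.1}$$

The function $h$ is a trigonometric polynomial that does not depend on $b$.

*Step 4: the mean of $h$.* Put $\widetilde W(p)=W(p)/p$, and evaluate $W$, $\widetilde W$ and their derivatives at $f_*$. Differentiating (2.1) gives $h=h_1+h_2+h_3+h_4$, where

$$\begin{aligned}
h_1&=\int(W+f_*W')z\ \int\widetilde W\dot z(u-z), & h_2&=A\int\widetilde W'z\dot z(u-z),\\
h_3&=-\int W'z\dot z\ \int W(u-z), & h_4&=-\int W\dot z\ \int W'z(u-z).
\end{aligned}$$

We have $\int Wz=B\sin\varphi$, $\int Wu=0$ and $\langle\dot z,u-z\rangle_*=0$. The second factor of $h_1$ is therefore $-B^2\sin\varphi\cos\varphi/A$. The first factor is a multiple of $\sin\varphi$, so $h_1$ has mean zero. The term $h_2$ is the derivative of the periodic function $A\int\widetilde W'(uz^2/2-z^3/3)$, so it also has mean zero.

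Put $q(\varphi)=\int W'z^2$, and note that $c_1=\int W'zu$ does not depend on $\varphi$. Then

$$h_3=\tfrac12B\dot q\sin\varphi,\qquad h_4=B(q-c_1)\cos\varphi .$$

Orthonormality gives $\int W'a_1^2=\int W'a_3^2=e_1/A$ and $\int W'a_2^2=e_2/A$, so

$$q=\sin^2\varphi\int W'a_0^2+\frac{e_1(1+\cos\varphi)^2+e_2(1-\cos\varphi)^2}{2A}+\frac{e_1}A .$$

Integrating $h_3$ by parts, we find

$$\bar h:=\frac1{2\pi}\int_0^{2\pi}h\,d\varphi=\frac B{4\pi}\int_0^{2\pi}q\cos\varphi\,d\varphi=\frac{B(e_1-e_2)}{4A}\ne0 .$$

Choose the trigonometric polynomial $b$ so that $\dot b=\bar h-h$. By (D.1), $E=t^3\bar h+O(t^4)$. For all small $t>0$, this is nonzero for every $\varphi$, so there is no root. $\square$

## Appendix E: Proof of Theorem 5.1

The existence argument and (A.7) apply to the empirical distribution without change. Use the notation of Appendix A with $P=F$, put $a_0=f_*$, and take $r_0<\rho_1$. By (A.3) and (A.4), the vector $v$ of Lemma A.1 satisfies $DF\,v=Tz$ with $|z|=|DG\,v|\le Cd(\theta)$. Thus $DF\,v$ is a linear combination of the functions $\rho_1^{|\alpha|}a_\alpha$ with coefficients bounded by $Cd(\theta)$. The density $f_\theta$ is such a combination with coefficients bounded by one.

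Let $q_\theta=w_\theta M/f_\theta$, and let $\mathbb D_m(k)=m^{-1}\sum_{i\le m}k(x_i)-\mathrm E_{f_*}[k]$. Define

$$Y=\sum_\alpha\rho_1^{|\alpha|}\sup_{\theta\in\Theta_{r_0}}|\mathbb D_m(q_\theta a_\alpha/M)| .$$

The two expansions give

$$|\mathbb D_m(w_\theta\,DF\,v/f_\theta)|\le Cd(\theta)Y,\qquad|\mathbb D_m(w_\theta)|\le Y .$$

Hence $|\mathbb D_m(v\cdot\psi)|\le Cd(\theta)Y$. At a constrained root with $d=d(\hat\theta)>0$, it follows that

$$0\le\frac1m\sum_{i=1}^nv\cdot\psi(x_i;\hat\theta)\le-\kappa d^2+Cd\,(Y+\hat\nu).$$

So $d\le C(Y+\hat\nu)$, and $Y$ depends only on $x_1,\dots,x_m$.

For $\|a\|\le1$, the functions $q_\theta a/M$ are bounded and Lipschitz in $\theta$, with constants independent of $a$. The bracketing bound for such classes gives $\mathrm E\sup_\theta|\mathbb D_m(q_\theta a/M)|\le C/\sqrt m$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Since $\sum\rho_1^{|\alpha|}\|a_\alpha\|<\infty$, we get $\mathrm EY\le C/\sqrt m$.

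Changing one observation changes $Y$ by at most $C/m$. By the bounded differences inequality (McDiarmid, 1989), $Y\le\mathrm EY+C\sqrt{t/m}$ with probability at least $1-e^{-t}$. $\square$

## Appendix F: Verification for the examples

*The conditions.* Assume (7.1) and (7.2), and take $M=e^{\beta|x|^2}f_*$. By Cauchy's estimates, the Taylor coefficients of $f_\theta$ are continuous functions with $\|a_\alpha\|\le C\rho_2^{-|\alpha|}$ for some $\rho_2>0$. This gives (C3b). For small $\rho$ and $\theta\in\Theta_\rho$,

$$\xi(l)+|\xi'(l)|\le Ce^{\gamma\beta|x|^2}f_*^\gamma,\qquad |s|\le CM/f_\theta\le Ce^{2\beta|x|^2}.$$

Hence $q_\theta=\xi(l)e^{-l}M$ and its Lipschitz constant in $\theta$ are both at most $Ce^{(\gamma+4)\beta|x|^2}f_*^\gamma$. Choose $\beta$ with $(\gamma+4)\beta\le c(\gamma-\gamma_0)$, where $f_*\le Ce^{-c|x|^2}$. Then this bound is at most $Cf_*^{\gamma_0}$, and $M$ is bounded and integrable. The assumptions of Theorem 5.1 follow.

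*The bounds (7.1).* Move the mean and covariance of a normal density by a complex amount of small size $\rho$. Its modulus changes by a factor between $e^{-C\rho(1+|x|^2)}$ and $e^{C\rho(1+|x|^2)}$. Summing over the components gives (7.1) for mixtures with positive proportions. The same estimate covers the regression model, because its mean is holomorphic and Lipschitz near $\theta^*$, uniformly in the covariate.

For a location mixture with known covariance, the ratio of $|f_\theta|$ to a fixed normal density with that covariance is at most $Ce^{C|x|}$. For real $\theta\in\Theta$ near $\theta^*$, the ratio is at least $C^{-1}e^{-C|x|}$. This gives (7.1) even with zero proportions.

For the skew-normal model, combine the estimate for the normal density with $|\Phi(\zeta)|\le Ce^{|\zeta|^2}$ for complex $\zeta$ and $\Phi(\zeta)\ge C^{-1}e^{-\zeta^2}$ for real $\zeta$.

*The order of the skew-normal model.* Put $\zeta=\sqrt{2/\pi}\,\sigma\alpha/\sqrt{1+\alpha^2}$. The first three cumulants are

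$$\mu+\zeta,\qquad\sigma^2-\zeta^2,\qquad(4-\pi)\zeta^3/2 .$$

Since $M$ has finite moments, they differ from those of $f_*$ by $O(d(\theta))$. Hence $|\theta-\theta^*|\le Cd(\theta)^{1/3}$, which is (C3a) with $k=3$.

Conversely, consider the curve $\mu=\mu^*-\zeta$, $\sigma^2=\sigma^{*2}+\zeta^2$. The moment generating function is

$$2\exp(\mu t+\sigma^2t^2/2)\,\Phi(\sqrt{\pi/2}\,\zeta t).$$

For each $t$, it differs from that of $f_*$ by $O(\zeta^3)$. The Taylor coefficients of $F$ of orders one and two in $\zeta$ therefore have zero Laplace transforms, so they vanish. Thus $d=O(|\zeta|^3)$ on the curve, and $\omega(t)\asymp t^{1/3}$.
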